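# Momentum Itself Is a Slow Normalizer: AdamS with Fixed Momentum Converges at Rate 1/log T

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamS halves the optimizer state of Adam by building its denominator from the momentum and the current gradient. Its convergence guarantee sends $\beta_1$ to one, whereas Adam converges for any fixed $\beta_1$ when $\beta_2$ is sent to one. We ask whether $\beta_2$ does the same job in AdamS. For additive noise with a regular density it does, but only logarithmically. On every smooth objective with at least linear growth, convex or not, the gradient settles at $2\kappa/\log\frac1{1-\beta_2}$ to leading order, where the explicit vector $\kappa$ depends only on the noise and $\beta_1$. This yields the rate $O(1/\log T)$. We prove a matching lower bound for the averaged gradient on a single quadratic, allowing warm-up, arbitrary learning-rate decay, time-varying $\beta_2\ge1/2$, and any regularizer $\epsilon\le1$. Reaching accuracy $\zeta$ there takes $\exp(\Theta(1/\zeta))$ steps, against $\tilde O(\zeta^{-4})$ for Adam. Without a density even this slow convergence can fail, as we show on a finite-sum least-squares problem.

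## 1 Introduction

Adam (Kingma and Ba, 2015) stores two vectors of the size of the model, a substantial cost in language model training. H. Zhang, Wang and Chen (2025) proposed *AdamS*, which replaces the stored second moment by the squared momentum. They report that AdamS matches AdamW while reusing its hyperparameters, and they give a convergence rate of $\tilde O(T^{-1/4})$.

Their theorem takes $1-\beta_1=\tilde\Theta(T^{-1/2})$, so that the momentum becomes an accurate estimate of the gradient. Their main experiments keep $\beta_1=0.9$, where the momentum remains noisy. For Adam, this difference does not affect the rate. With $\beta_1$ fixed, $1-\beta_2=\Theta(1/T)$ and learning rate $\Theta(T^{-1/2})$, the averaged expected gradient norm of Adam is $\tilde O(T^{-1/4})$ on smooth, lower-bounded objectives with bounded noise variance (Wang et al., 2023). The reason is that a large $\beta_2$ makes the denominator nearly constant.

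In AdamS, $\beta_2$ averages nothing over time. As it approaches one, the denominator approaches the absolute value of the momentum, which keeps passing close to zero. This leads to our question:

> *With $\beta_1$ fixed, does increasing $\beta_2$ make AdamS converge, and how fast?*

We find that AdamS does converge, and that the near-zero denominators are the cause. We prove three results.

- **An Exact Logarithmic Law.** As $\beta_2\to1$, the gradient along the trajectory is $(2\kappa+o(1))/\log\frac1{1-\beta_2}$ on average, with $\kappa$ explicit and independent of the objective (Theorem 3.1). The result allows nonconvex objectives and unbounded gradients, and it takes $\epsilon=0$.
- **An Exponential Separation from Adam.** On one fixed quadratic, the best rate over a broad class of schedules is $\Theta(1/\log T)$. Every fixed $\epsilon\in(0,1]$ leaves an error floor that increasing $\beta_2$ cannot remove (Theorem 4.2).
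- **Failure on Finite Sums.** For every $\beta_1\in(0,1)$, there is a least-squares problem on which the error floor stays bounded away from zero as $\beta_2\to1$ (Theorem 4.4).

Section 2 explains the mechanism, Sections 3 and 4 state the results, and the appendices contain the proofs.

### 1.1 Related Works

**The role of $\beta_2$ in Adam.** Reddi et al. (2018) showed that rare large gradients can drive Adam to the wrong point. Y. Zhang et al. (2022, 2026) showed that, once a finite-sum problem is fixed, Adam reaches a neighborhood of stationarity that shrinks as $\beta_2\to1$. The closest work in method is that of Dereich and Jentzen (2024), who identify the limit of Adam as a zero of its stationary mean update. We borrow this viewpoint. For strongly convex problems with bounded iterates and large batches, Dereich et al. (2025) bound the resulting bias by $O(1-\beta_2)$. They also prove that asymmetric two-point data produce a bias. Kar (2026) computes a biased fixed point of RMSProp for rare tokens. All these results concern a denominator whose memory grows with $\beta_2$.

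**Normalization without a second moment.** Sign methods are biased by the gap between median and mean (Chen et al., 2020). A standard cure for normalization bias is to send $\beta_1$ to one (Cutkosky and Mehta, 2020). The analysis of AdamS by H. Zhang et al. (2025), which builds on Li et al. (2023), takes this route. Another cure is to exclude the current gradient from the denominator, as in AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024). AdamS approaches such a denominator as $\beta_2\to1$, but the limiting update is not integrable and still contains a biased sign term. We know of no published convergence rate or lower bound for AdamS at fixed $\beta_1$.

## 2 Motivation and the Mean Update of AdamS

### 2.1 The Algorithm

We omit weight decay and fix $\beta_1\in(0,1)$ throughout. Write $\beta=\beta_1$ and $a=1-\beta_1$. Starting from a deterministic $w_1\in\mathbb R^d$ and $m_0=0$, AdamS performs the coordinatewise updates

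$$
m_t=\beta m_{t-1}+ag_t,\qquad 
w_{t+1}=w_t-\eta_t\,\frac{m_t}{\sqrt{\beta_2m_{t-1}^2+(1-\beta_2)g_t^2}+\epsilon},
$$

where $g_t$ is a stochastic gradient at $w_t$ and $0/0=0$. Define

$$
\delta=\sqrt{\frac{1-\beta_2}{\beta_2}},\qquad \ell=\log\frac1\delta,\qquad 
\phi(m,g)=\frac{\beta m+ag}{\sqrt{m^2+\delta^2g^2}}.
$$

For $\epsilon=0$ and constant $\eta$, the update is $w_{t+1}=w_t-h\,\phi(m_{t-1},g_t)$ with $h=\eta/\sqrt{\beta_2}$. Note that $|\phi|\le1/\delta$ when $\delta\le1$.

### 2.2 The Stationary Momentum

**Assumption 2.1 (Regular additive noise).** We have $g_t=\nabla f(w_t)+\xi_t$, where the vectors $\xi_t$ are i.i.d. and centered. Each coordinate has a Lipschitz density $q$ such that $\{q>0\}$ is an interval and, for some $K$,

$$q+|q'|\le K\omega\quad\text{a.e.},\qquad \omega(y)=(1+|y|)^{-4}.$$

The coordinates may be dependent and may have different laws.

Fix one coordinate. Let $\xi,\xi^{(0)},\xi^{(1)},\dots$ be independent copies of its noise, and put

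$$M=a\sum_{j\ge0}\beta^j\xi^{(j)}.$$

This is the stationary noise in the momentum. Since $M$ has the law of $a\xi+\beta M$, it has the bounded Lipschitz density $p(x)=a^{-1}\mathbb E\,q((x-\beta M)/a)$.

The open interval $I=\{q>0\}$ contains zero. The support of $M$ is $\bar I$, because $M$ is a convex combination of noise values and any finite number of these can be close to a given point of $I$. Hence $\{p>0\}=aI+\beta\bar I=I$. In particular, $p(0)>0$.

### 2.3 The Properties of the Mean Update

If the true gradient is frozen at $\mu$, the mean update is

$$D_\delta(\mu)=\mathbb E\,\phi(\mu+M,\mu+\xi).$$

We describe it informally here. Lemma A.1 gives the precise statement.

**Where the logarithm comes from.** At $\delta=0$ the update is $\beta\operatorname{sign}(m)+ag/|m|$. The first term follows the median of the momentum and is biased. The second multiplies a fresh gradient by the gain $1/|m|$, whose expectation diverges logarithmically at $m=0$. A positive $\delta$ cuts off the divergence at $|m|\approx\delta|g|$. Increasing $\beta_2$ therefore amplifies the signal by a factor of order $\ell$, while the bias remains of constant order.

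**Where the mean update vanishes.** For $\mu=O(1/\ell)$, we obtain $D_\delta(\mu)=2ap(0)(\ell\mu-\kappa)+o(1)$, where

$$
\boxed{\ \kappa=\mathbb E[\xi\log|\xi|]-\frac{\beta_1}{1-\beta_1}\cdot\frac{\mathbb E\operatorname{sign}(M)}{2p(0)}.\ } \tag{1}
$$

The first term appears because the cutoff depends on $g$. The second is the median bias. Both vanish for symmetric noise. In dimension $d$, we write $\kappa\in\mathbb R^d$ for the vector of these coordinatewise values.

## 3 Convergence of AdamS with Fixed Momentum

The zero of the mean update governs the actual trajectory.

**Theorem 3.1.** *Let $f$ be bounded below with $L$-Lipschitz gradient, and let Assumption 2.1 hold. Run AdamS with $\epsilon=0$ and constants $\eta=\eta(T)$, $\beta_2=\beta_2(T)<1$ such that, as $T\to\infty$,*

$$
\beta_2\to1,\qquad \frac{\eta T}{\log T}\to\infty,\qquad \frac{\eta\log^3T}{\sqrt{1-\beta_2}}\to0. \tag{2}
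$$

*(a) We have $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_1=O(1/\ell)$.*

*(b) If also $\liminf_{\|w\|\to\infty}f(w)/\|w\|>0$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\big\|\ell\,\nabla f(w_t)-\kappa\big\|_1\longrightarrow0.
$$

*Proof.* See Appendix A. ∎

To leading order, AdamS thus finds stationary points of the tilted objective $f(w)-\langle\kappa,w\rangle/\ell$. Within the range (2), the leading error depends on neither the objective nor the learning rate.

For example, $1-\beta_2=1/T$ and $\eta=T^{-1/2}\log^{-4}T$ are the scalings of H. Zhang et al. (2025), except that $\beta_1$ is now fixed. In case (b), the averaged gradient norm is then $(2\|\kappa\|_1+o(1))/\log T$. Taking $1-\beta_2=T^{-2}\log^{12}T$ and $\eta=T^{-1}\log^2T$ halves this constant.

## 4 Lower Bounds for AdamS

### 4.1 Tuning Does Not Remove the Logarithm

Theorem 3.1 leaves open whether schedules, a positive $\epsilon$, or a far smaller $1-\beta_2$ could do better. We rule this out for a class of skewed noise laws.

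Call a scalar noise law *right-skewed* if

$$\mathbb E[Xe^{-sX^2}]<0\quad\text{for all }s>0,\text{ both for }X=\xi\text{ and for }X=M. \tag{3}$$

**Lemma 4.1.** *For every $\beta_1\in(0,1)$, the centered unit-scale Gamma law of any shape $\alpha\ge2$ is right-skewed. There is also a right-skewed sub-Gaussian law. These laws satisfy Assumption 2.1 and $\mathbb P(\xi<-1)>0$, and they have $\kappa>0$.*

Up to sign and scale, the Gamma law is the gradient noise in least-squares estimation of an exponential mean with batch size $\alpha$.

Call a deterministic choice of hyperparameters *admissible* if $\epsilon\in[0,1]$, the value $\beta_{2,t}$ used at step $t$ lies in $[1/2,1)$, and $\eta_t/t$ is positive and nonincreasing. This includes constant learning rates and linear warm-up followed by any decay. All choices may depend on $T$ and on the problem.

**Theorem 4.2.** *Let $f(w)=w^2/2$ on $\mathbb R$ and $w_1=1$. Suppose the noise satisfies Assumption 2.1, is right-skewed, and has $\mathbb P(\xi<-1)>0$. There is $c>0$, depending only on the noise and $\beta_1$, such that for every $T\ge2$ and every admissible choice,*

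$$
\frac{\sum_{t=1}^T\eta_t\,\mathbb E|f'(w_t)|}{\sum_{t=1}^T\eta_t}\ \ge\ \frac{c}{\min\{\log T,\ \log(2/\epsilon)\}}. \tag{4}
$$

*Here $\log(2/0)=\infty$.*

*Proof.* Appendix B proves the lemma and the theorem. ∎

Theorem 3.1(a) supplies the matching upper bound.

**Corollary 4.3.** *On this problem, the infimum of the left side of (4) over admissible choices is $\Theta(1/\log T)$. Reducing it to $\zeta$ takes $\exp(\Theta(1/\zeta))$ steps.*

Adam with the same $\beta_1$ meets the same criterion in $\tilde O(\zeta^{-4})$ steps, by the result of Wang et al. (2023) quoted in Section 1. The sub-Gaussian example shows that this separation occurs within the assumptions of the original AdamS theorem.

### 4.2 Finite Sums

The logarithmic gain requires the momentum to visit every small neighborhood of zero often enough. With discrete noise this can fail. Consider

$$
f(w)=\frac1n\sum_{j=1}^n\frac12(w+y_j)^2,\qquad y_1=\dots=y_{n-1}=-1,\quad y_n=n-1. \tag{5}
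$$

Then $f'(w)=w$. At each step, one summand is sampled uniformly with replacement. This is a quadratic version of the example of Reddi et al. (2018).

**Theorem 4.4.** *For every $\beta_1\in(0,1)$ there is an $n$ with the following property. For every $\beta_2\in[1/2,1)$ there is $c>0$ such that AdamS on (5), with $w_1=1$, $\epsilon=0$ and constant $\eta\le c$, satisfies*

$$\mathbb P\Big(\min_{t\le T}f'(w_t)\le\frac{\beta_1}{120}\Big)\le T^2e^{-c/\eta}\qquad\text{for all }T.$$

*Proof.* See Appendix C. ∎

With $\eta=T^{-1/2}$, even the best iterate stays a fixed distance from the minimizer with probability tending to one. Both the problem and the distance are chosen *before* $\beta_2$. This is the order of quantifiers under which Y. Zhang et al. (2022, 2026) showed that the error floor of Adam can be made arbitrarily small.

## 5 Discussion and Conclusion

The parameter $\beta_2$ has different functions in the two optimizers. In Adam it removes bias by averaging the denominator. In AdamS it amplifies the signal through rare, large updates, taken when the momentum is nearly zero. That amplification is logarithmic for regular noise and can be absent for discrete noise.

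H. Zhang et al. (2025) advise against a large $\beta_2$ for reasons of stability. Our results add that it reduces bias very slowly. Moving from $0.95$ to $0.999$ divides $1-\beta_2$ by fifty, but raises $\ell$ only from about $1.5$ to $3.5$. At a fixed batch size and within the admissible class, a polynomial rate requires changing $\beta_1$ with the horizon.

## Limitations

Theorem 3.1 assumes additive noise and ordinary smoothness, and does not cover general $(L_0,L_1)$-smooth objectives. Theorem 4.2 concerns the expected, learning-rate-weighted gradient norm. It does not bound the best or last iterate, and it does not identify the optimal constant. We do not track how the constants depend on $\beta_1$, apart from (1). We report no experiments and make no claim about the size of $\kappa$ in language model training.

## Appendix A. Proof of Theorem 3.1

We compare the algorithm with a frozen-gradient process, as is standard in stochastic approximation (Benveniste et al., 1990). The difficulty is that $\phi$ becomes singular as $\delta\to0$. We integrate over the two most recent noise variables before making the comparison, which reduces the cost of the singularity to a factor $\ell$.

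Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Constants $C$ do not depend on $T$, $\eta$ or $\delta$. We take $\delta\le1/e$. Each lemma concerns one coordinate, whose index is suppressed.

### A.1 Useful Lemmas

We first expand the mean update. Define

$$
J(y,\mu)=\mathbb E\frac1{\sqrt{(\mu+M)^2+y^2}},\qquad 
H(\mu)=\beta\,\mathbb E\operatorname{sign}(\mu+M)-2ap(-\mu)\,\mathbb E[(\mu+\xi)\log|\mu+\xi|].
$$

The function $H$ is continuous, and $H(0)=-2ap(0)\kappa$.

**Lemma A.1.** *Uniformly for $\mu$ in bounded sets,*

$$D_\delta(\mu)=a\mu J(\delta,\mu)+H(\mu)+O(\delta),\qquad J(\delta,\mu)=2p(-\mu)\ell+O(1).$$

*Proof.* For $y>0$, differentiation and a change of variables give

$$\partial_yJ(y,\mu)=-\frac1y\int p(yz-\mu)(1+z^2)^{-3/2}dz.$$

Both $(1+z^2)^{-3/2}$ and $|z|(1+z^2)^{-3/2}$ integrate to $2$. Hence $|\partial_yJ+2p(-\mu)/y|\le2\operatorname{Lip}(p)$, and

$$\big|J(y,\mu)-J(y',\mu)-2p(-\mu)\log(y'/y)\big|\le C|y-y'|. \tag{6}$$

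Taking $y=\delta$ and $y'=1$ proves the second claim, since $0\le J(1,\mu)\le1$.

Now put $g=\mu+\xi$ and $m=\mu+M$. Taking $y=\delta|g|$ and $y'=\delta$ in (6) gives

$$
\mathbb E\frac{g}{\sqrt{m^2+\delta^2g^2}}=\mathbb E[gJ(\delta|g|,\mu)]=\mu J(\delta,\mu)-2p(-\mu)\mathbb E[g\log|g|]+O(\delta).
$$

Also, $\int|x/\sqrt{x^2+y^2}-\operatorname{sign}x|\,dx=2y$. Since $p$ is bounded,

$$\mathbb E\frac m{\sqrt{m^2+\delta^2g^2}}=\mathbb E\operatorname{sign}(m)+O(\delta).$$

Adding these identities with weights $a$ and $\beta$ proves the first claim. ∎

Next we turn this expansion into an inequality valid for all $\mu$.

**Lemma A.2.** *Let $v\in\mathbb R$, $c\in(0,\beta/4]$ and $\theta>0$ satisfy*

$$2ap(0)(y-v)(y-\kappa)>c(|y-v|-\theta)\qquad\text{for all }y\in\mathbb R. \tag{7}$$

*Then, for all sufficiently small $\delta$ and all $\mu\in\mathbb R$,*

$$(\ell\mu-v)D_\delta(\mu)\ge c(|\ell\mu-v|-\theta).$$

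*Proof.* Suppose the inequality fails along a sequence $(\delta_n,\mu_n)$ with $\delta_n\to0$. Pass to a subsequence on which $\ell_n\mu_n\to y$ and $\mu_n\to\mu$ in $[-\infty,\infty]$.

If $y$ is finite, Lemma A.1 gives $D_{\delta_n}(\mu_n)\to2ap(0)(y-\kappa)$, contradicting (7). By reflection, it remains to treat $y=+\infty$. It suffices to show that $\liminf D_{\delta_n}(\mu_n)\ge\beta/2$. There are three cases.

*Case 1: $\mu<\infty$ and $p(-\mu)>0$.* Lemma A.1 gives $D_{\delta_n}(\mu_n)\to\infty$.

*Case 2: $\mu<\infty$ and $p(-\mu)=0$.* Then $-\mu$ lies to the left of $I$, so $\mu+M>0$ almost surely and $H(\mu)=\beta$. The claim follows from Lemma A.1, because $\mu_nJ(\delta_n,\mu_n)\ge0$.

*Case 3: $\mu=\infty$.* Put $\sigma^2=\mathbb E\xi^2\ge\mathbb EM^2$. Let $\chi$ be odd, nondecreasing, and concave on $[0,\infty)$. Let $X$ be centered with variance at most $\sigma^2$, and let $x\ge4\sigma$. Chebyshev's inequality gives $\mathbb P(x+X\ge x/2)\ge1-4\sigma^2/x^2$. On $\{x+X<0\}$ we have $|X|>x$, so concavity gives

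$$|\chi(x+X)|\le\chi(|X|)\le(2X^2/x^2)\chi(x/2).$$

Therefore $\mathbb E\chi(x+X)\ge(1-6\sigma^2/x^2)\chi(x/2)\ge\chi(x/2)/2$.

Apply this to $g\mapsto g/\sqrt{m^2+\delta^2g^2}$ conditionally on $m$, and to $m\mapsto m/\sqrt{m^2+\delta^2g^2}$ conditionally on $g$. The first has nonnegative expectation, and the second yields

$$D_{\delta_n}(\mu_n)\ge\frac\beta2\,\mathbb E\big(1+4\delta_n^2(1+\xi/\mu_n)^2\big)^{-1/2}\longrightarrow\frac\beta2.\qquad ∎$$

The next lemma quantifies the smoothing by two noise variables. Let $\Psi(x,\mu)=\mathbb E\,\phi(x+a\xi',\mu+\xi)$, where $\xi'$ is an independent copy of $\xi$.

**Lemma A.3.** *For all $x,\mu\in\mathbb R$,*

$$\iint|\phi(x+ay',\mu+y)|\,\omega(y')\omega(y)\,dy'dy+|\partial_x\Psi(x,\mu)|\le C\ell(1+|x-\mu|).$$

*Proof.* Since $|g|/\sqrt{m^2+\delta^2g^2}$ is nondecreasing in $|g|$,

$$|\phi(m,g)|\le1+\frac{\max\{1,|g|\}}{\sqrt{m^2+\delta^2}}\le2+\frac{1+|g-m|}{\sqrt{m^2+\delta^2}}.$$

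At $m=x+ay'$ and $g=\mu+y$, the last numerator is at most $(1+|x-\mu|)(1+|y|)(1+|y'|)$. The function $(1+|y|)\omega(y)$ is bounded and integrable, and $\int_{-1}^1(m^2+\delta^2)^{-1/2}dm\le C\ell$. Splitting at $|m|=1$ bounds the double integral.

Moving the derivative onto the density gives

$$\partial_x\Psi(x,\mu)=-\frac1a\iint\phi(x+ay',\mu+y)\,q'(y')q(y)\,dy'dy,$$

which is bounded by a constant times that integral. ∎

We now compare the algorithm with its mean update. Write $\mu_t$ for the chosen coordinate of $\nabla f(w_t)$, and set

$$u_t=\phi(m_{t-1},g_t),\qquad \rho=\frac h\delta=\frac\eta{\sqrt{1-\beta_2}},\qquad k=\Big\lceil\frac{3\log T}{\log(1/\beta)}\Big\rceil.$$

For large $T$, condition (2) implies $\delta\ge\eta\ge1/T$. Thus

$$\ell\le\log T,\qquad k\rho\ell^2\to0,\qquad \ell/(hT)\to0. \tag{8}$$

Moreover, $\|w_{t+1}-w_t\|$ and $|\mu_{t+1}-\mu_t|$ are deterministically at most $C\rho$. For the analysis, we continue the algorithm for $k$ steps beyond $T$.

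**Lemma A.4.** *For large $T$, all $1\le s\le T$, $t=s+k$, and all constants $|z|\le1$, we have $\mathbb Eu_t^2\le C\ell/\delta$ and*

$$
\big|\mathbb E[(\mu_t-z)u_t]-\mathbb E[(\mu_s-z)D_\delta(\mu_s)]\big|\le Ck\rho\ell\,(1+\mathbb E|\mu_s-z|)+C\ell T^{-2}.
$$

*Proof.* Write $m_{t-1}=x+a\xi_{t-1}$, where $x=\beta m_{t-2}+a\mu_{t-1}$ is $\mathcal F_{t-2}$-measurable. Given $\mathcal F_{t-1}$, the density of $g_t$ is $q(\cdot-\mu_t)$. Since $|\mu_t-\mu_s|\le Ck\rho\le1$,

$$q(g-\mu_t)\le C\omega(g-\mu_s),\qquad |q(g-\mu_t)-q(g-\mu_s)|\le Ck\rho\,\omega(g-\mu_s).$$

Integrate first over $g_t$ and then over $\xi_{t-1}$. Lemma A.3 gives

$$\mathbb E[|u_t|\mid\mathcal F_{t-2}]\le C\ell(1+|x-\mu_s|), \tag{9}$$

$$\big|\mathbb E[u_t\mid\mathcal F_{t-2}]-\Psi(x,\mu_s)\big|\le Ck\rho\ell(1+|x-\mu_s|). \tag{10}$$

Let $M'$ be a copy of $M$ independent of the algorithm, and define

$$Y=a\sum_{j=s}^{t-2}\beta^{t-1-j}\xi_j+\beta^kM',\qquad Z=|m_{s-1}-\mu_s-M'|.$$

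The variable $Y$ has the law of $\beta M$ and is independent of $\mathcal F_{s-1}$. Hence $\mathbb E[\Psi(\mu_s+Y,\mu_s)\mid\mathcal F_{s-1}]=D_\delta(\mu_s)$. Unrolling the momentum for $k$ steps gives

$$|x-\mu_s-Y|\le Ck\rho+\beta^kZ.$$

We also have $\mathbb EZ^2\le C$, because $|\mu_j-\mu_s|\le|j-s|$, $|\mu_s|\le Cs$, and

$$m_{s-1}-\mu_s=a\sum_{j=1}^{s-1}\beta^{s-1-j}(\mu_j-\mu_s+\xi_j)-\beta^{s-1}\mu_s.$$

Thus (9) gives $\mathbb E|u_t|\le C\ell$. It follows that $\mathbb Eu_t^2\le C\ell/\delta$ and $\mathbb E|(\mu_t-\mu_s)u_t|\le Ck\rho\ell$.

Finally, (10) and the derivative bound in Lemma A.3 give

$$
\big|\mathbb E[u_t\mid\mathcal F_{t-2}]-\Psi(\mu_s+Y,\mu_s)\big|\le Ck\rho\ell(1+|Y|)+C\ell\beta^k(1+|Y|+Z)^2.
$$

Multiply by $|\mu_s-z|$ and take expectations. For the first term, use the independence of $Y$ and $\mu_s$. For the second, use $|\mu_s-z|\le CT$ and $\beta^k\le T^{-3}$. ∎

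### A.2 Proof of the Full Theorem

For (a), take the vector $v=0$ and $c=\beta/4$, and choose $\theta$ so large that (7) holds in every coordinate. For (b), take $v=\kappa$, any $\theta>0$, and $c=\min\{\beta/4,\ a\theta\min_ip_i(0)\}$. Then (7) again holds in every coordinate.

Set $F(w)=f(w)-\langle v,w\rangle/\ell$. In both cases $\inf F\ge-C$ for large $T$. Also $F(w_{k+1})\le C$, because $k\rho\to0$. Smoothness gives

$$\langle\nabla f(w_t)-v/\ell,\,u_t\rangle\le\frac{F(w_t)-F(w_{t+1})}h+\frac{Lh}2\|u_t\|^2.$$

Average the expectations over $t=k+1,\dots,k+T$, multiply by $\ell$, and apply Lemmas A.4 and A.2. With $A=\frac1T\sum_{s\le T}\mathbb E\|\ell\nabla f(w_s)-v\|_1<\infty$, we obtain

$$c(A-d\theta)\le\frac{C\ell}{hT}+Ck\rho\ell^2+Ck\rho\ell A+C\ell^2T^{-2}.$$

By (8), $\limsup A\le d\theta$. This proves (a). In case (b), $\theta$ is arbitrary, so $A\to0$. ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

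### B.1 Right-Skewed Examples

**Gamma noise.** Both $\xi$ and $M$ have the law of $X=\sum_jc_j\xi^{(j)}$ with $c_j\ge0$ and $\sum_jc_j=1$. Fix $s>0$ and put $R(y)=\mathbb Ee^{-s(X+y)^2}$. The function $R$ is positive and tends to zero at infinity. It is log-concave, since log-concavity is preserved by convolution and pointwise limits.

Let $E$ be an independent standard exponential variable. A Gamma variable $\Gamma$ of shape $\alpha$ satisfies $\mathbb E[\Gamma\chi(\Gamma)]=\alpha\mathbb E\chi(\Gamma+E)$ for bounded $\chi$. Therefore

$$-\frac{R'(0)}{2s}=\mathbb E[Xe^{-sX^2}]=\alpha\sum_jc_j\,\mathbb E[R(c_jE)-R(0)].$$

If the middle term were nonnegative, then $R'(0)\le0$, and $R$ would be nonincreasing on $[0,\infty)$. The right side would then be strictly negative, a contradiction. This proves (3).

**Sub-Gaussian noise.** Let $\varphi_v$ be the centered Gaussian density of variance $v$. For small $\theta>0$, the function $q=\frac12\varphi_1+\frac12\varphi_4-\theta\varphi_2'''$ is a positive, centered, sub-Gaussian density. Its characteristic function is

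$$\hat q(t)=\tfrac12e^{-t^2/2}+\tfrac12e^{-2t^2}-i\theta t^3e^{-t^2}.$$

For $t>0$, its argument lies in $[-2\theta t^3e^{-t^2/2},0)$. The sum $\sum_j(\beta^jt)^3e^{-(\beta^jt)^2/2}$ is bounded uniformly in $t>0$. For small $\theta$, the nonzero product $\hat p(t)=\prod_j\hat q(a\beta^jt)$ therefore has argument in $(-\pi,0)$. So $\mathbb E\sin(tX)<0$ for $X=\xi,M$ and all $t>0$. Now (3) follows from

$$2s\sqrt{\pi s}\;xe^{-sx^2}=\int_0^\infty te^{-t^2/(4s)}\sin(tx)\,dt.$$

In both examples, Assumption 2.1 and $\mathbb P(\xi<-1)>0$ are immediate. Finally, (3) implies $\kappa>0$, by (1) and the identities

$$x\log|x|=\frac12\int_0^\infty x(e^{-s}-e^{-sx^2})\frac{ds}s,\qquad \operatorname{sign}x=\int_0^\infty xe^{-sx^2}\frac{ds}{\sqrt{\pi s}}.\qquad ∎$$

### B.2 Useful Lemmas

The idea is that iterates too close to zero experience a constant drift to the right. We stop the process when the momentum becomes extremely small, which makes the estimates uniform in $\beta_{2,t}$.

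Choose a compact interval in $(-\infty,0)$ that contains $g_1$ with positive probability. It suffices to prove (4) conditionally on this event, and all expectations below are conditional on it. Then $w_2\ge1$, and $|m_1|$ lies between two positive constants. The later noise variables are unaffected.

Write $u_t=\phi_t(m_{t-1},g_t)$, where

$$\phi_t(m,g)=\frac{\beta m+ag}{N_t(m,g)},\qquad N_t(m,g)=\sqrt{\beta_{2,t}m^2+(1-\beta_{2,t})g^2}+\epsilon.$$

Define

$$b_t=\mathbb E|w_t|,\qquad \bar b_t=\sum_{s=1}^t\beta^{t-s}b_s,\qquad r=r_0T^{-2},\qquad \Lambda=\log\Big(e+\frac1{r+\epsilon}\Big).$$

Each $b_t$ is finite because each $\phi_t$ is bounded, and $\bar b_t\ge\beta^{t-1}$. The constant $r_0\in(0,1)$ is smaller than the lower bound on $|m_1|$ and will be fixed in Lemma B.3. Constants $C$ depend only on the noise and $\beta$, and not on $r_0$.

The first lemma controls the dependence between the iterate and a small denominator.

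**Lemma B.1.** *For $t\ge3$,*

$$\mathbb E\big[|w_t|\mathbf 1_{|m_{t-1}|\le r}\big]\le Cr(b_{t-1}+b_t),\qquad \mathbb E\frac{|w_t|}{|m_{t-1}|+r+\epsilon}\le C\Lambda\bar b_t.$$

*Proof.* Condition on $\mathcal F_{t-2}$. Then $z=m_{t-1}$ has density at most $\|q\|_\infty/a$. Since $g_{t-1}=(z-\beta m_{t-2})/a$ and $\beta_{2,t-1}\ge1/2$, the step length $|w_t-w_{t-1}|$ is within constant factors of $\eta_{t-1}\psi(|z|)$, where

$$\psi(y)=\frac y{|m_{t-2}|+\epsilon+y\sqrt{1-\beta_{2,t-1}}}.$$

The function $\psi$ is nondecreasing, and $\psi(y)/y$ is nonincreasing. With $y_0=\min\{1,a/(4\|q\|_\infty)\}$, the event $|z|\ge y_0$ has conditional probability at least $1/2$. Hence $\mathbb E[\psi(|z|)\mid\mathcal F_{t-2}]\ge y_0\psi(1)/2$. On $\{|z|\le1\}$ we therefore have

$$|w_t|\le W:=|w_{t-1}|+C\,\mathbb E[|w_t-w_{t-1}|\mid\mathcal F_{t-2}].$$

The variable $W$ is $\mathcal F_{t-2}$-measurable, and $\mathbb EW\le C(b_{t-1}+b_t)$. Integrating against the bounded density of $z$ proves the first claim. It also bounds the contribution of $\{|z|\le1\}$ to the second expectation by $C\Lambda\mathbb EW$. The contribution of $\{|z|>1\}$ is at most $b_t$. ∎

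Next we show that the mean update at the minimizer is uniformly negative. Put $\Phi_t(m)=\mathbf 1_{|m|>r}\,\mathbb E\phi_t(m,\xi)$.

**Lemma B.2.** *There is $c_1>0$, depending only on the noise and $\beta$, such that $\mathbb E\Phi_t(M)\le-2c_1+Cr$.*

*Proof.* The function $y\mapsto1/(\sqrt y+\epsilon)$ is completely monotone, being the composition of the completely monotone function $1/(x+\epsilon)$ with the Bernstein function $\sqrt y$. It vanishes at infinity. By Bernstein's theorem, it equals $\int e^{-sy}\pi(ds)$ for a nonzero positive measure $\pi$ on $(0,\infty)$. Condition (3) thus gives

$$\mathbb E\frac\xi{N_t(m,\xi)}<0\quad(m\ne0),\qquad \mathbb E\frac M{\sqrt{\beta_2M^2+(1-\beta_2)\xi^2}+\epsilon}<0.$$

The second inequality holds for all $(\beta_2,\epsilon)\in[1/2,1]\times[0,1]$. Its integrand is bounded by $\sqrt2$, so the expectation is continuous on this compact set. It is therefore at most $-2c_1/\beta$ for some $c_1>0$. Inserting $\mathbf 1_{|M|>r}$ changes it by at most $Cr$. Combining the two inequalities with weights $a$ and $\beta$ proves the lemma. ∎

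We transfer this bound to the algorithm. Let $\tau=\min\{t\ge1:|m_t|\le r\}$. Then $\tau\ge2$, and the conditional density bound gives $\mathbb P(\tau\le T)\le CTr$.

**Lemma B.3.** *If $r_0$ is a sufficiently small constant, then for $2\le t\le T$,*

$$\mathbb E[u_t\mathbf 1_{\tau\ge t}]\le-c_1+C\Lambda\bar b_t.$$

*Proof.* For $t=2$, the lower bound on $|m_1|$ gives $\mathbb E|u_2|\le C(1+b_2)$. This suffices because $b_2\ge1$.

Let $t\ge3$. For $|m|>r$, we have $N_t\ge(|m|+r+\epsilon)/3$, and both $|m\,\partial_gN_t|$ and $|g\,\partial_gN_t|$ are at most $N_t$. Hence

$$|\partial_g\phi_t|\le\frac2{N_t}\le\frac6{|m|+r+\epsilon}.$$

By Lemma B.1, replacing $g_t=w_t+\xi_t$ by $\xi_t$ changes $\mathbb E[u_t\mathbf 1_{\tau\ge t}]$ by at most $C\Lambda\bar b_t$. After this replacement, the expectation equals $\mathbb E[\mathbf 1_{\tau\ge t-1}\Psi_t(x)]$, where

$$x=\beta m_{t-2}+aw_{t-1},\qquad \Psi_t(x)=\frac1a\int\Phi_t(m)\,q\Big(\frac{m-x}a\Big)dm.$$

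We have $|\Phi_t(m)|\le C+C/(|m|+r+\epsilon)$, and $q,q'$ are bounded and integrable. So $|\Psi_t|+|\Psi_t'|\le C\Lambda$. Removing the indicator costs at most $C\Lambda Tr$.

With $M'$ an independent copy of $M$, the variable $Y=a\sum_{s=2}^{t-2}\beta^{t-1-s}\xi_s+\beta^{t-2}M'$ has the law of $\beta M$. Thus $\mathbb E\Psi_t(Y)=\mathbb E\Phi_t(M)$. Moreover,

$$x-Y=\beta^{t-2}(m_1-M')+a\sum_{s=2}^{t-1}\beta^{t-1-s}w_s,$$

so $\mathbb E|x-Y|\le C\bar b_t$. Lemma B.2 now gives

$$\mathbb E[u_t\mathbf 1_{\tau\ge t}]\le-2c_1+C\Lambda Tr+C\Lambda\bar b_t.$$

Finally, $\Lambda Tr\le r_0T^{-1}\log(e+T^2/r_0)$, which tends to zero with $r_0$, uniformly in $T$. ∎

### B.3 Proof of the Full Theorem

Put $S_n=\sum_{t\le n}\eta_t$ and $\Sigma=\sum_{t\le T}\eta_tb_t$. Admissibility gives $\eta_t\le(1+t-s)\eta_s$ for $t\ge s$. Consequently,

$$\sum_{t\le T}\eta_t\bar b_t\le\frac\Sigma{a^2},\qquad \sum_{n=t}^T\eta_n\le T^2\eta_t,\qquad S_n\le3S_{n-1}\quad(n\ge2). \tag{11}$$

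Let $\tilde w_n=w_{\min\{n,\tau+1\}}$. For $n\ge2$, we have $\tilde w_n=w_2-\sum_{t=2}^{n-1}\eta_tu_t\mathbf 1_{\tau\ge t}$. Using Lemma B.3, (11), $w_2\ge1$ and $\eta_1\le\Sigma$, we obtain

$$\mathbb E\tilde w_n\ge1+\frac{c_1}3S_n-C\Lambda\Sigma\qquad(2\le n\le T).$$

This also holds for $n=1$, since $S_1\le\Sigma$. In the other direction, Lemma B.1 gives

$$\mathbb E\tilde w_n\le b_n+\sum_{t=3}^{n-1}\mathbb E\big[|w_t|\mathbf 1_{|m_{t-1}|\le r}\big]\le b_n+Cr\sum_{t\le n}b_t.$$

Multiply both bounds by $\eta_n$ and sum over $n\le T$. By (11), $rT^2\le1$ and $\sum_n\eta_nS_n\ge S_T^2/2$,

$$C\Sigma\ge S_T+\frac{c_1}6S_T^2-C\Lambda\Sigma S_T.$$

Rearranging, and using $\Lambda\ge1$,

$$\frac\Sigma{S_T}\ge\frac{1+c_1S_T/6}{C(1+\Lambda S_T)}\ge\frac{\min\{1,c_1/6\}}{C\Lambda}.$$

With $r_0$ fixed, $\Lambda$ is at most a constant times $\min\{\log T,\log(2/\epsilon)\}$. This proves (4). ∎

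## Appendix C. Proof of Theorem 4.4

For problem (5), the noise equals $n-1$ with probability $1/n$ and $-1$ otherwise. We define $M$ and $D_\delta$ as before, so that

$$M=-1+an\sum_{j\ge0}\beta^jB_j,$$

with independent Bernoulli variables $B_j$ of mean $1/n$. The covering argument below is a quantitative form of the standard observation that strongly biased Bernoulli convolutions are singular (see Peres and Solomyak, 1998).

### C.1 A Useful Lemma

**Lemma C.1.** *For large $n$, there is $\mu\in[\beta/60,\beta/30]$ such that $D_\delta(\mu)\le-\beta/6$ for all $\delta\in(0,1]$.*

*Proof.* Let $0<\mu\le1/4$. A dyadic decomposition gives $\mathbb E|\mu+M|^{-1}\le4+U(\mu)$, where

$$U(\mu)=\sum_{j\ge2}2^{j+1}\,\mathbb P(|\mu+M|\le2^{-j}).$$

Let $N_j=\lceil\log(2^jn)/\log(1/\beta)\rceil$. The word $(B_0,\dots,B_{N_j-1})$ confines $M$ to an interval of length at most $2^{-j}$. The all-zero word forces $M\le-3/4$ and contributes nothing to the $j$th probability. Any other word contributes only for $\mu$ in an interval of length $3\cdot2^{-j}$, and a word with $i$ ones has probability at most $n^{-i}$. By subadditivity of the square root,

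$$\int_0^{1/4}\sqrt{U(\mu)}\,d\mu\le5\sum_{j\ge2}2^{-j/2}\big((1+n^{-1/2})^{N_j}-1\big).$$

Each summand tends to zero as $n\to\infty$. For large $n$, all summands are bounded by $2\cdot2^{-j/4}$, so the sum tends to zero. Hence some $\mu\in[\beta/60,\beta/30]$ satisfies $\mathbb E|\mu+M|^{-1}\le5$.

Put $m=\mu+M$ and $g=\mu+\xi$. The positive value of $g$ has the larger modulus. Conditioning on $m$ therefore gives

$$\mathbb E\frac g{\sqrt{m^2+\delta^2g^2}}\le\mathbb E\frac\mu{\sqrt{m^2+\delta^2(1-\mu)^2}}\le5\mu\le\frac\beta6.$$

The event $\{M\le-3/4,\ \xi=-1\}$ has probability at least $1-(N_2+1)/n$, which tends to one. On this event $m/\sqrt{m^2+\delta^2g^2}\le-1/\sqrt5$, and elsewhere this ratio is at most $1$. Its expectation is thus at most $-1/3$ for large $n$. It follows that $D_\delta(\mu)\le-\beta/3+\beta/6$. ∎

### C.2 Proof of the Full Theorem

Fix $n$ and $\mu$ from Lemma C.1, and then fix $\beta_2$. Constants may now depend on $n$, $\beta$ and $\beta_2$. Every step has length at most $C\eta$. Since $\phi$ is homogeneous of degree zero and smooth away from the origin, its gradient is bounded on $\{|g|\ge1/2\}$.

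Extend the i.i.d. noise to all integer times, and set

$$M_r=a\sum_{j\ge0}\beta^j\xi_{r-j},\qquad V_r=\phi(\mu+M_{r-1},\mu+\xi_r).$$

Then $\mathbb EV_r\le-\beta/6$. Choose a small constant $\gamma\in(0,\beta/120]$, and take $\eta$ sufficiently small in terms of $\gamma$.

Suppose some iterate up to time $T$ is at most $\beta/120$. Let $t$ be the first time that $w_t\le\mu-\gamma$, and let $s<t$ be the last earlier time that $w_s\ge\mu$. The bound on the steps gives $s\ge c/\eta$, $t-s\ge c/\eta$, and $|w_r-\mu|\le\gamma$ for $s\le r<t$. For these $r$,

$$|m_{r-1}-M_{r-1}-w_r|=\Big|a\sum_{j=1}^{r-1}\beta^{r-1-j}(w_j-w_r)-\beta^{r-1}(w_r+M_0)\Big|\le C\eta+C\beta^{r-1}\le\gamma.$$

Thus $|\phi(m_{r-1},g_r)-V_r|\le C\gamma\le\beta/12$, by the choice of $\gamma$. Since $w_t<w_s$, it follows that

$$\sum_{r=s}^{t-1}V_r\ge-\frac\beta{12}(t-s). \tag{12}$$

For fixed $s$ and $t$, this sum is a function of the independent variables $M_{s-1},\xi_s,\dots,\xi_{t-1}$. Changing one of them changes the sum by at most $C$, because $\phi$ is bounded and the effect on later momenta decays geometrically. The mean of the sum is at most $-\beta(t-s)/6$. McDiarmid's bounded-differences inequality therefore bounds the probability of (12) by $e^{-c(t-s)}$. A union bound over the at most $T^2$ pairs with $t-s\ge c/\eta$ proves the theorem. ∎
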